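# Gershgorin Disc Perfect Alignment for Unbalanced Signed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gershgorin disc perfect alignment (GDPA) theorem of Yang, Cheung and Hu makes the Gershgorin bound exact for a symmetric matrix $M$ whose signed graph has no odd cycle, that is, no cycle with an odd number of negative edges. We remove this hypothesis. The cost is measured by the *order* of the alignment: the number of original coordinates that one disc may combine. If the graph has no $t+1$ node-disjoint odd cycles, we prove that all disc left-ends can be aligned exactly at $\lambda_{\min}(M)$ with order $O(t\log^2 t)$, whatever the size and the entries of $M$. The original theorem is the case $t=0$, with order 1. Order $(3t+2)/2$ can be necessary, so our bound is optimal up to the logarithms. For $t=1$ we show that the optimal order is 3. In terms of factor width, every positive semi-definite matrix with such a graph has width $O(t\log^2t)$, and the optimal width for $t=1$ is 5.

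**Index Terms:** Gershgorin circle theorem, signed graphs, factor width, odd cycle packing, metric learning

## 1 Introduction

In Mahalanobis metric learning, a convex objective $Q(M)$ is minimized over positive definite (PD) matrices $M\in\mathbb R^{K\times K}$. Gershgorin discs give linear constraints that imply definiteness, but these constraints are usually far from tight.

Yang, Cheung and Hu [1] showed how to make them tight when the signed graph of $M$ is balanced. Rescaling the coordinates by the first eigenvector then moves every disc left-end to $\lambda_{\min}(M)$. Balance is a severe restriction, however. One odd cycle in a connected graph defeats every diagonal rescaling.

In this paper, we allow each disc to combine up to $s$ coordinates and ask how large $s$ must be. We bound it using only the *packing number* $t$, the largest number of node-disjoint odd cycles:

| Packing number | Worst-case order of perfect alignment | Source |
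|---|---|---|
| $t=0$ | $1$ | [1] |
| $t=1$ | exactly $3$ | Section 4 |
| $t\ge2$ | at least $(3t+2)/2$, at most $O(t\log^2t)$ | Section 5 |

The alignment is exact. The bounds do not depend on $K$, the node degrees, the edge weights or a spectral gap.

Setting aside a few nodes does not reduce this result to the balanced case. Take an $n\times n$ grid of positive edges, and join $(i,1)$ to $(n+1-i,n)$ by a negative edge for each $i$. This *Escher grid* lies on a Möbius band and its odd cycles are one-sided, so $t=1$. Yet its treewidth, and the number of nodes that must be deleted to balance it, both grow with $n$ [9], [11].

Section 2 reviews earlier work, and Section 3 states the main theorem. Sections 4 and 5 prove it for $t=1$ and for general $t$. Section 6 gives consequences for the PD cone constraint, and Section 7 concludes.

## 2 Related Work

### 2.1 GDPA and Unbalanced Graphs

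Later applications of GDPA first replace an unbalanced graph by a balanced one, either by modifying edges [2] or by splitting a node [3]. They align the discs of the substitute matrix, which gives a one-sided bound for the original. Ahmadi and Hall [5] obtain diagonal dominance for arbitrary positive semi-definite (PSD) matrices through a Cholesky change of basis, which is dense in general.

### 2.2 Factor Width and Odd Cycles

Factor width was introduced by Boman et al. [4], who identified width two with scaled diagonal dominance. Chordal decomposition bounds it by the treewidth plus one [6], [7].

The closest result that uses signs is Tanigawa's [8]. It describes signed PSD completion by cycle inequalities for graphs with no odd-$K_4$ minor, and width three for that class can be deduced from it. That class has unbounded $t$, but it excludes even the graph of the $4\times4$ all-ones matrix, for which $t=1$.

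Bounded odd cycle packing is known to make certain integer programs tractable [10], [11]. We know of no earlier bound on factor width in terms of $t$ alone, even for $t=1$.

### 2.3 Origins of the Techniques

Section 5 uses conditioning to reduce correlations, as in the rounding schemes of [12], [13], with volume sampling weights [14]. Sums of principal minors of locally PSD matrices were studied in [15]. Our reweighting is in the spirit of Forster's [16], and the partition of unity is a form of IMS localization [17]. The new step is a fixed point that couples the sampling weights to the crossings of short odd cycles.

Section 4 relies on theorems of Slilaty [19] and Lovász [22]. Tracking a quadratic form through the flips of a polytope, as in our Appendix, goes back to McMullen [18].

## 3 Gershgorin Disc Perfect Alignment of Higher Order

### 3.1 Signed Graphs and Factor Width

Every real symmetric $M$ is the generalized Laplacian of a signed graph $\mathcal G$ on $\mathcal N=\{1,\dots,K\}$. There is an edge of weight $w_{ij}=-M_{ij}$ whenever $i\ne j$ and $M_{ij}\ne0$. Self-loops are not counted as cycles. We write $M_U$ for the principal submatrix on $U$.

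A cycle is *odd* if it has an odd number of negative edges. A node set $U$ is *balanced* if it induces no odd cycle. By the Cartwright–Harary theorem [25], this means that conjugating $M_U$ by a diagonal $\pm1$ matrix makes all its off-diagonal entries non-positive.

The *comparison matrix* $M^c$ has the diagonal of $M$ and off-diagonal entries $-|M_{ij}|$. Hence

$$M\succeq0\ \text{ and }\ \operatorname{supp}(x)\text{ balanced}\quad\Longrightarrow\quad x^\top M^cx\ge0. \tag{1}$$

A vector is *$d$-sparse* if it has at most $d$ non-zero entries. Let $\mathcal F_d$ be the cone of sums of matrices $xx^\top$ with $x$ $d$-sparse. The *factor width* of a PSD matrix is the least $d\ge1$ for which it lies in $\mathcal F_d$.

The cone $\mathcal F_d$ is closed, because it is generated by a compact set of matrices of trace one. Its dual consists of the *$d$-locally PSD* matrices, whose principal submatrices of order at most $d$ are all PSD.

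### 3.2 Order of an Alignment

The left-end of the $a$-th Gershgorin disc of a matrix $B$ is $B_{aa}-\sum_{b\ne a}|B_{ab}|$. The result we extend is the following.

**Theorem 1** ([1]). *Suppose $\mathcal G$ is connected and balanced. Then a first eigenvector $v$ of $M$ has no zero entry. For $S=\operatorname{diag}(1/v_i)$, all disc left-ends of $SMS^{-1}$ equal $\lambda_{\min}(M)$.*

**Definition 1.** $M$ admits *GDPA of order $s$* if there are a matrix $P\in\mathbb R^{N\times K}$ with $s$-sparse rows, a symmetric $\bar M\in\mathbb R^{N\times N}$ and an invertible diagonal $S$ such that

$$P^\top P=I,\qquad M=P^\top\bar MP,$$

and all disc left-ends of $S\bar MS^{-1}$ equal $\lambda_{\min}(M)$.

Theorem 1 gives order 1 with $P=I$. In every order the discs certify the exact bound, since $\bar M\succeq\lambda I$ implies $M\succeq\lambda I$.

For example, the $3\times3$ all-ones matrix has $\lambda_{\min}=0$, while the best bound from diagonal scaling is $-1$. It admits GDPA of order 2 with $S=\operatorname{diag}(\sqrt2,1,1)$ and

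$$P=\frac1{\sqrt2}\begin{bmatrix}1&1&0\\0&0&\sqrt2\\1&-1&0\end{bmatrix},\qquad S\bar MS^{-1}=\begin{bmatrix}2&2&0\\1&1&0\\0&0&0\end{bmatrix}.$$

The next lemma adapts the characterization of width two in [4].

**Lemma 1.** *Let $\lambda=\lambda_{\min}(M)$. Then $M$ admits GDPA of order $s$ if and only if $M-\lambda I\in\mathcal F_{2s}$.*

*Proof.* Given an alignment, put $A=\bar M-\lambda I$. Then $A_{aa}=\sum_{b\ne a}|A_{ab}S_{aa}/S_{bb}|$. Hence $A=\sum_{a<b}|A_{ab}|\,g_{ab}g_{ab}^\top$, where

$$g_{ab}=|S_{aa}/S_{bb}|^{1/2}e_a+\operatorname{sgn}(A_{ab})\,|S_{bb}/S_{aa}|^{1/2}e_b .$$

We have $M-\lambda I=P^\top AP$, and each $P^\top g_{ab}$ is $2s$-sparse.

Conversely, write $M-\lambda I=\sum_a(y_a-z_a)(y_a-z_a)^\top$ with $y_a,z_a$ $s$-sparse. For small $\epsilon>0$, the matrix $I-\epsilon^2\sum_a(y_ay_a^\top+z_az_a^\top)$ is diagonally dominant with positive diagonal. It therefore equals $\sum_bg_bg_b^\top$ with 2-sparse $g_b$. If $s=1$, it is diagonal and the $g_b$ can be taken 1-sparse.

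Let $P$ have rows $\epsilon y_a^\top$, $\epsilon z_a^\top$ and $g_b^\top$. Let $\bar M-\lambda I$ be the Laplacian of the matching that joins the rows of $y_a$ and $z_a$ with weight $\epsilon^{-2}$. Then Definition 1 holds with $S=I$. ∎

In particular, Theorem 1 applied to each component shows that a PSD matrix with a balanced graph lies in $\mathcal F_2$. The classical equality case of Perron–Frobenius theory shows that order 1 goes no further.

**Lemma 2.** *If $\mathcal G$ is connected and unbalanced, then $\lambda_{\min}(M^c)<\lambda_{\min}(M)$, and $M$ has no GDPA of order 1.*

*Proof.* Shift so that $\lambda_{\min}(M)=0$, and take $v\ne0$ in $\ker M$. Suppose $M^c\succeq0$. Then $0=v^\top Mv\ge|v|^\top M^c|v|\ge0$. So $|v|$ is a first eigenvector of $M^c$, and it is strictly positive. Equality forces $M_{ij}v_iv_j<0$ on every edge, so the signs of $v$ show that $\mathcal G$ is balanced, a contradiction.

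If $M=\sum_ax_ax_a^\top$ with 2-sparse $x_a$, then $y^\top M^cy\ge\sum_a|y|^\top(x_ax_a^\top)^c|y|\ge0$ for all $y$. This has just been excluded. ∎

### 3.3 Main Theorem

Define

$$d(0)=2,\qquad d(1)=5,\qquad d(t)=2t\lceil32\ln t+144\rceil^2+3\quad(t\ge2).$$

**Theorem 2.** *Let $M$ be a real symmetric matrix whose signed graph has packing number at most $t$. Then $M-\lambda_{\min}(M)I\in\mathcal F_{d(t)}$, and $M$ admits GDPA of order $\lceil d(t)/2\rceil$.*

*For every $t$, some such matrix requires width $3t+2$ and order $\lceil(3t+2)/2\rceil$. In particular, $d(0)$ and $d(1)$ are optimal.*

For the lower bound, take $M=\mathbf 1\mathbf 1^\top$ of size $3t+2$. Each cycle uses at least three nodes, so the packing number is at most $t$. Also $\lambda_{\min}(M)=0$. In any decomposition $M=\sum_ax_ax_a^\top$, each $x_a$ is a multiple of $\mathbf 1$, so the width is $3t+2$.

For the upper bound, Lemma 1 reduces the task to showing that every PSD matrix with packing number at most $t$ lies in $\mathcal F_{d(t)}$. The case $t=0$ was noted above.

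## 4 GDPA for Graphs with Packing Number One

We begin with the case in which any two odd cycles meet.

### 4.1 Eliminating Nodes

For $M\succeq0$ and a node set $D$, write $M/D=M-M_{\mathcal N,D}M_D^+M_{D,\mathcal N}$, where $+$ denotes the pseudoinverse. This Schur complement is PSD and vanishes on the rows and columns in $D$.

**Lemma 3.** *Let $M\succeq0$ and $M_D\in\mathcal F_d$. If at most $a$ nodes outside $D$ have a neighbor in $D$, then $M-M/D\in\mathcal F_{d+a}$.*

*Proof.* Let $E\in\mathbb R^{D\times\mathcal N}$ be the identity on the columns in $D$, and have column $M_D^+M_{D,j}$ for $j\notin D$. Then $M-M/D=E^\top M_DE$. The map $E^\top$ sends $d$-sparse vectors to $(d+a)$-sparse vectors. ∎

### 4.2 Projective Graphs and Polytopes

We use two published results.

**Fact A** (Slilaty [19]). *Let a connected signed graph have packing number one and remain unbalanced after deletion of any single node. Then one of the following holds.*

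1. *It embeds in the projective plane so that its odd cycles are exactly its non-contractible cycles.*
2. *It is the all-negative $K_5$, up to switching.*
3. *For some $j\le3$, it is a $j$-sum of a signed graph and a balanced signed graph with more than $j$ nodes.*

In case 3, deleting the $j$ shared nodes leaves a balanced component.

**Fact B** (van der Holst [20], Lovász and Schrijver [21], Lovász [22]; see also [23, Sec. 3.1]). *Let $\hat M$ be symmetric with exactly one negative eigenvalue, counted with multiplicity. Suppose its off-diagonal entries are negative on the edges of a 3-connected planar graph and zero elsewhere. Then $\dim\ker\hat M\le3$.*

*If equality holds, let $u_\alpha\in\mathbb R^3$ be the rows of a matrix whose columns form a basis of the kernel. Then there is a convex 3-polytope with one facet $F_\alpha$ for each node $\alpha$, having outer normal $u_\alpha$, such that*

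$$\operatorname{length}(F_\alpha\cap F_\beta)=-\hat M_{\alpha\beta}\,\|u_\alpha\times u_\beta\|\qquad(\alpha\ne\beta).$$

We also need the following lemma, which is proved in the Appendix.

**Lemma 4.** *Let a centrally symmetric 3-polytope have facets $F_{\pm1},\dots,F_{\pm K}$, with outer normals satisfying $u_{-i}=-u_i$. For $\beta\ne\pm\alpha$, put*

$$e_{\alpha\beta}=\operatorname{length}(F_\alpha\cap F_\beta)/\|u_\alpha\times u_\beta\|.$$

*If $W\in\mathbb R^{K\times K}$ satisfies*

$$W_{ij}=e_{i,-j}-e_{ij}\quad(i\ne j),\qquad\sum_jW_{ij}u_j=0\quad\text{for all }i, \tag{2}$$

*then $W\in\mathcal F_4$.*

### 4.3 GDPA Analysis for Packing Number One

*Proof of Theorem 2 for $t=1$.* Suppose $M\succeq0$ has packing number at most one and $M\notin\mathcal F_5$. Choose $K$ minimal. Clearly $K\ge6$.

Let $\mathcal K$ be the cone of PSD matrices in which each off-diagonal entry is zero or has the sign of the corresponding entry of $M$. This cone is closed and pointed, so $M$ is a sum of generators of its extreme rays. One of them lies outside $\mathcal F_5$, and its graph is a subgraph of that of $M$. We replace $M$ by it.

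**Step 1: if $|A|\le3$, then $\mathcal G-A$ has no balanced component.** Suppose $D$ is such a component. In this step only, add $\epsilon I$ to $M$, with $\epsilon>0$ small enough that $M$ stays outside $\mathcal F_5$. After conjugation by a diagonal $\pm1$ matrix, all edges inside $D$ are positive. Then $M_D$ is PD with non-positive off-diagonal entries, so $M_D^{-1}$ is entrywise non-negative.

On $\mathcal N\setminus D$, the edge weights of $M/D$ differ from those of $M$ only for $a,b\in A$, where they equal

$$w_{ab}+\sum_{i,j\in D}w_{ai}(M_D^{-1})_{ij}w_{jb}.$$

If this number is non-zero, one of its terms has the same sign. That sign is therefore realized in $\mathcal G$ by the edge $(a,b)$ or by a path through $D$. Hence an odd cycle $C$ of $M/D$ gives an odd closed walk, and so an odd cycle, of $\mathcal G$ within $C\cup D$.

Two disjoint cycles cannot both use an edge inside $A$, because $|A|\le3$. So $M/D$ has packing number at most one, and it lies in $\mathcal F_5$ by minimality. Lemma 3 gives $M-M/D\in\mathcal F_5$, a contradiction.

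Since $t\le1$, it follows that $\mathcal G-A$ is connected and unbalanced whenever $|A|\le3$. In particular, every node has at least four neighbors, and case 1 of Fact A holds.

**Step 2: $\dim\ker M\ge3$.** Let $E$ be symmetric, supported on the diagonal and the edges of $\mathcal G$, with $\ker M\subseteq\ker E$. Then $M\pm\epsilon E\in\mathcal K$ for small $\epsilon$. By extremality, $E$ is a multiple of $M$.

The conditions on $E$ are $K\dim\ker M$ linear equations in at least $3K$ unknowns. If $\dim\ker M\le2$, the solution space has dimension at least $K>1$, which is impossible.

**Step 3: $M^c$ has exactly one negative eigenvalue.** It has at least one by Lemma 2. Suppose its second eigenvalue $\lambda_2$ is negative. Write a corresponding eigenvector as $y=y_+-y_-$, the difference of its positive and negative parts. Both parts are non-zero, since $y$ is orthogonal to the positive first eigenvector. Then

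$$y_\pm^\top M^cy_\pm=\lambda_2\|y_\pm\|^2+y_+^\top M^cy_-<0.$$

By (1), both supports contain odd cycles. They are disjoint, which contradicts $t\le1$.

**Step 4: the double cover.** Define $\hat M$ on the nodes $\pm1,\dots,\pm K$ as follows. The diagonal entries at $i$ and $-i$ equal $M_{ii}$. A positive edge $(i,j)$ lifts to $(i,j)$ and $(-i,-j)$. A negative edge lifts to $(i,-j)$ and $(-i,j)$. Each lifted edge carries the entry $-|M_{ij}|$.

The matrix $\hat M$ acts as $M$ on vectors with $x_{-i}=-x_i$, and as $M^c$ on vectors with $x_{-i}=x_i$. So it has exactly one negative eigenvalue.

Its graph is the lift of the projective embedding to the sphere, and is therefore planar. It is also 3-connected. Indeed, delete at most two nodes, lying over a set $A$. The part over $\mathcal G-A$ is connected, since $\mathcal G-A$ is connected and unbalanced. Each remaining node over $A$ has a neighbor in that part.

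By Fact B and Step 2, $\ker\hat M$ has dimension three and is the lift of $\ker M$. Hence $u_{-i}=-u_i$ and $\sum_jM_{ij}u_j=0$.

In the polytope of Fact B, the sides of $F_{-\alpha}$ have the same lengths as those of $F_\alpha$, with opposite normals. Opposite facets thus have equal areas. By Minkowski's uniqueness theorem, the polytope is centrally symmetric.

Finally, $M_{ij}=\hat M_{ij}-\hat M_{i,-j}=e_{i,-j}-e_{ij}$ for $i\neq j$. Lemma 4 gives $M\in\mathcal F_4$, a contradiction. ∎

## 5 GDPA for General Signed Graphs

This section is independent of Section 4 and uses no structure theory. Fix $t\ge1$ and set

$$r=\ln t+4,\qquad L=8r+4,\qquad n=\lceil4L\rceil,\qquad k=2tn^2.$$

For $t\ge2$ we have $k+3=d(t)$. By duality, it suffices to prove $\langle M,X\rangle\ge0$ for every $(k+3)$-locally PSD matrix $X$. We will subtract a PSD matrix from $X$ so that every odd cycle becomes long in the geometry of the remainder.

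To define this geometry, let $Y$ be 3-locally PSD with positive diagonal, and put

$$\theta_{ij}=\arccos\frac{|Y_{ij}|}{\sqrt{Y_{ii}Y_{jj}}}\in[0,\pi/2].$$

On any three indices $Y$ is a Gram matrix, and $\theta$ is the angle between lines. So $\theta$ satisfies the triangle inequality. We give edge $(i,j)$ the *length* $\theta_{ij}$, and write $B_z=\{i:\theta_{zi}\le1/2\}$.

Three lemmas precede the proof.

### 5.1 Long Odd Cycles

**Lemma 5.** *Let $M\succeq0$ have packing number at most $t$. If every odd cycle has length at least $L$, then $\langle M,Y\rangle\ge0$.*

*Proof.* We first cover the graph by balanced sets. Let $\mathcal G_0=\mathcal G$. While $\mathcal G_{j-1}$ is unbalanced, choose a shortest odd cycle $C_j$ in it, of length $g_j\ge L$, and delete its nodes to obtain $\mathcal G_j$. The process stops at a balanced graph $\mathcal G_\ell$ with $\ell\le t$.

On each $C_j$, select at most four nodes so that every node of $C_j$ is within distance $g_j/4$ of one of them along the cycle. For each selected node $z$, take the set of nodes at distance less than $g_j/2-\pi/4$ from $z$ in $\mathcal G_{j-1}$.

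This set is balanced. With respect to a shortest-path tree rooted at $z$, each non-tree edge closes a cycle of length less than $g_j$. All these fundamental cycles are even, and hence so are all cycles in the set.

Together with the node set of $\mathcal G_\ell$, we obtain balanced sets $U_1,\dots,U_m$ with $m\le4t+1$.

Every open ball of radius $r$ in the path metric of $\mathcal G$ lies in some $U_a$. If the ball misses all the $C_j$, it lies in $\mathcal G_\ell$. Otherwise let $C_j$ be the first cycle it meets. The ball, including shortest paths to its center, then lies in $\mathcal G_{j-1}$. In that graph, all its nodes are at distance less than $2r+g_j/4$ from one selected node of $C_j$. Since $g_j\ge8r+\pi$, this is at most $g_j/2-\pi/4$.

Now define

$$f_a(i)=\min\{r,\operatorname{dist}_{\mathcal G}(i,\mathcal N\setminus U_a)\},\qquad \Phi(i)=\big(\sinh(f_a(i)/2)\big)_{a=1}^m .$$

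Each $f_a$ vanishes outside $U_a$ and changes by at most $\theta_{ij}$ along an edge $(i,j)$. At each node, some $f_a$ equals $r$.

Fix an edge $(i,j)$, and interpolate all the $f_a$ linearly from $i$ to $j$ over $[0,1]$. This gives a path $\Phi$ from $\Phi(i)$ to $\Phi(j)$. Some $f_a$ stays at least $r-\pi/2$, so along the path

$$\|\Phi\|^2\ge\tfrac14e^{r-\pi/2}-\tfrac12\ge2t\ge m/3.$$

Using $\cosh^2=1+\sinh^2$, we obtain

$$\|\Phi'\|^2\le\tfrac14\theta_{ij}^2\,(m+\|\Phi\|^2)\le\theta_{ij}^2\|\Phi\|^2 .$$

So the angle between $\Phi(i)$ and $\Phi(j)$ is at most $\theta_{ij}$.

Put $x_a(i)=\sqrt{Y_{ii}}\,\Phi_a(i)/\|\Phi(i)\|$. Then $\sum_ax_a(i)^2=Y_{ii}$, and $\sum_ax_a(i)x_a(j)\ge|Y_{ij}|$ on every edge. Each $x_a$ is supported in $U_a$. By (1),

$$\langle M,Y\rangle\ge\sum_iM_{ii}Y_{ii}-\sum_{i\ne j}|M_{ij}||Y_{ij}|\ge\sum_ax_a^\top M^cx_a\ge0.\qquad∎$$

### 5.2 Averaged Schur Complements

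Let $K\ge k+3$, and suppose all principal submatrices of $X$ of order at most $k+3$ are PD. The matrix $X$ itself need not be PSD. For $|T|=k$, put

$$X/T=X-X_{\mathcal N,T}X_T^{-1}X_{T,\mathcal N}.$$

Given node weights $\mu\in(0,\infty)^K$, define

$$c_T=\det(X_T)\prod_{i\in T}\mu_i,\qquad Z_j=\sum_{|T|=j}c_T,\qquad\zeta=\frac{Z_{k+1}}{Z_k},$$

$$Y=\frac1{Z_k}\sum_{|T|=k}c_T\,(X/T),\qquad p_i=\frac{\mu_iY_{ii}}{\zeta}. \tag{3}$$

**Lemma 6.** *For every $\mu$, the following hold.*

1. *$X-Y\succeq0$, and $Y$ is 3-locally PSD with positive diagonal.*
2. *$\sum_ip_i=k+1$.*
3. *$Y\preceq\operatorname{diag}(\zeta/\mu_i)$.*
4. *$\sum_{i\in B_z}p_i<2$ for every node $z$.*

*Proof.* Each $X-X/T$ is PSD. The matrix $X/T$ vanishes on the rows and columns in $T$. On any three indices outside $T$, it is a Schur complement of a PD matrix. Averaging proves part 1.

For $i\notin T$ we have $\mu_ic_T(X/T)_{ii}=c_{T\cup\{i\}}$. Hence

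$$Z_k\mu_iY_{ii}=\sum_{|J|=k+1,\ i\in J}c_J. \tag{4}$$

Summing over $i$ proves part 2.

For part 3, consider the PSD matrix $H=\sum_{|J|=k+2}c_JX_J^{-1}$, where each inverse is padded with zeros. For $i\in J$ we have $c_J(X_J^{-1})_{ii}=\mu_ic_{J\setminus\{i\}}$. With (4), this gives

$$H_{ii}=\mu_i(Z_{k+1}-Z_k\mu_iY_{ii}).$$

If $J=T\cup\{i,j\}$ with $|T|=k$, the $\{i,j\}$ block of $X_J^{-1}$ is the inverse of the $\{i,j\}$ block of $X/T$. The latter has determinant $\det X_J/\det X_T$. Therefore $c_J(X_J^{-1})_{ij}=-\mu_i\mu_jc_T(X/T)_{ij}$, and

$$H_{ij}=-Z_k\mu_i\mu_jY_{ij}\qquad(i\ne j).$$

With $\Lambda=\operatorname{diag}(\mu)$, we have shown that $Z_k(\zeta\Lambda-\Lambda Y\Lambda)=H\succeq0$. This is part 3.

For part 4, let $\sigma_i$ be the sign of $Y_{zi}$ for $i\in B_z$. A Gram representation of the indices $z,i,j$ shows that

$$\sigma_i\sigma_jY_{ij}\ge\cos(1)\sqrt{Y_{ii}Y_{jj}}\qquad(i,j\in B_z).$$

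Apply part 3 to the vector with entries $\sigma_ip_i/\sqrt{Y_{ii}}$ on $B_z$ and zero elsewhere. Since $\zeta/\mu_i=Y_{ii}/p_i$, we get

$$\cos(1)\Big(\sum_{i\in B_z}p_i\Big)^2\le\sum_{i\in B_z}p_i .$$

The claim follows from $\cos(1)>1/2$. ∎

### 5.3 Crossings of Short Odd Cycles

Lemma 6 says that $p$ cannot concentrate on a set $B_z$. We next show that the crossings of short odd cycles must concentrate on one.

Let $\mathcal C$ be the set of odd cycles, assumed non-empty. For each pair $C,C'\in\mathcal C$ that meet, including $C=C'$, fix a *marked node* $x(C,C')=x(C',C)\in C\cap C'$. For a probability vector $\nu$ on $\mathcal C$, define

$$\delta(\nu)=\sum_{C\cap C'\ne\emptyset}\nu_C\nu_{C'},\qquad q_i(\nu)=\frac1{\delta(\nu)}\sum_{x(C,C')=i}\nu_C\nu_{C'},$$

where the sums run over ordered pairs.

The Motzkin–Straus theorem [24] states that, in a graph with no clique of size $t+1$, two independent samples from any distribution are adjacent with probability at most $1-1/t$. Applied to the disjointness graph on $\mathcal C$, it gives $\delta(\nu)\ge1/t$. So $q(\nu)$ is a probability vector that depends continuously on $\nu$. It does not depend on $Y$.

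**Lemma 7.** *If every cycle in the support of $\nu$ has length less than $L$, then $\sum_{i\in B_z}q_i(\nu)\ge1/(tn^2)$ for some node $z$.*

*Proof.* Partition the nodes of each cycle in the support into at most $n$ *arcs*, each of $\theta$-diameter at most $1/4$. To do so, group the nodes by their position along the cycle, in intervals of length $1/4$. Arcs of different cycles are treated as different objects. An arc $a$ of $C$ gets weight $\nu_a=\nu_C$, so $\sum_a\nu_a\le n$.

Write $a\sim b$ if the cycles of $a$ and $b$ meet and their marked node lies in both arcs. This relation is symmetric. Ordered pairs $a\sim b$ correspond bijectively to ordered pairs of meeting cycles in the support.

Put $g_b=\sum_{a\sim b}\nu_a$, so that $\sum_b\nu_bg_b=\delta$. By the Cauchy–Schwarz inequality,

$$\sum_a\nu_a\sum_{b\sim a}\nu_bg_b=\sum_b\nu_bg_b^2\ge\frac{\delta^2}{n}.$$

Hence some arc $a$ satisfies

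$$\sum_{b\sim a}\ \sum_{c\sim b}\nu_b\nu_c\ge\frac{\delta^2}{n^2}. \tag{5}$$

Choose $z\in a$. Each arc $b\sim a$ shares a node with $a$, so it lies in $B_z$. Every pair $(b,c)$ in (5) therefore has its marked node in $B_z$. Thus $\sum_{i\in B_z}q_i\ge\delta/n^2\ge1/(tn^2)$. ∎

### 5.4 GDPA Analysis for General Signed Graphs

*Proof of Theorem 2 for $t\ge2$.* Let $M\succeq0$ have packing number at most $t$. We may assume that $K\ge k+3$ and $\mathcal C\ne\emptyset$.

Let $X$ be $(k+3)$-locally PSD. We show that $\langle M,X\rangle\ge0$. By adding $\epsilon I$ and passing to the limit, we may assume that $X$ satisfies the hypothesis of Section 5.2.

**Step 1: a fixed point.** Fix $R>2$. For $\mu\in[1,R]^K$, define $Y$ and $p$ by (3), and give each odd cycle the cost

$$\phi_C(\mu)=\sum_{(i,j)\in C}\theta_{ij}+L\sum_{i\in C}\max\{0,\mu_i-R+1\}.$$

Let $\Delta$ be the simplex of probability vectors on $\mathcal C$, and let $\Pi$ denote Euclidean projection. The map

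$$(\nu,\mu)\longmapsto\Big(\Pi_\Delta\big(\nu-\phi(\mu)\big),\ \Pi_{[1,R]^K}\big(\mu+kq(\nu)-p(\mu)\big)\Big)$$

is continuous from $\Delta\times[1,R]^K$ to itself. By Brouwer's theorem, it has a fixed point. There, the optimality conditions of the projections give:

- (a) $\nu$ is supported on cycles of minimum cost;
- (b) $p_i\ge kq_i$ whenever $\mu_i<R$;
- (c) $p_i\le kq_i$ whenever $\mu_i>1$.

**Step 2: every cost is at least $L$.** Suppose not. By (a), every cycle in the support of $\nu$ has length less than $L$ and contains no node with $\mu_i=R$. So $q_i=0$ at those nodes, and (b) gives $p_i\ge kq_i$ for all $i$. Lemma 7 then provides a node $z$ with

$$\sum_{i\in B_z}p_i\ge\frac{k}{tn^2}=2.$$

This contradicts part 4 of Lemma 6.

Let $V=\{i:\mu_i\le R-1\}$. For cycles inside $V$, cost equals length. Lemma 5 therefore gives

$$\langle M_V,Y_V\rangle\ge0. \tag{6}$$

**Step 3: the remaining entries are small.** By (c), the nodes with $\mu_i>1$ carry total $p$-mass at most $k$. Since the total mass is $k+1$,

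$$1\le\sum_{\mu_i=1}p_i=\frac1\zeta\sum_{\mu_i=1}Y_{ii}\le\frac{\operatorname{tr}X}{\zeta}.$$

For $i\notin V$, part 3 of Lemma 6 now gives $Y_{ii}\le\zeta/\mu_i\le\operatorname{tr}X/(R-1)$. Hence, for every $j$,

$$|Y_{ij}|\le\sqrt{Y_{ii}Y_{jj}}\le\frac{\operatorname{tr}X}{\sqrt{R-1}}.$$

Both $M$ and $X-Y$ are PSD. Together with (6), this yields

$$\langle M,X\rangle\ge\langle M,Y\rangle\ge-\frac{\operatorname{tr}X}{\sqrt{R-1}}\sum_{i,j}|M_{ij}|.$$

Neither $M$ nor $X$ depends on $R$. Letting $R\to\infty$ gives $\langle M,X\rangle\ge0$. As $\mathcal F_{k+3}$ is a closed convex cone, it contains $M$. ∎

## 6 Consequences for the PD Cone Constraint

### 6.1 Tight Linear Constraints

The algorithm of [1] needs linear constraints that imply $M\succeq\rho I$ and are satisfied by the current iterate. Theorem 2 supplies such constraints without balance.

**Corollary 1.** *Let $M^0\succeq\rho I$ have packing number at most $t$. There are a matrix $P$ with $\lceil d(t)/2\rceil$-sparse rows and an invertible diagonal $S$ such that the polyhedral system*

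$$M=P^\top\bar MP,\qquad\bar M=\bar M^\top,\qquad\bar M_{aa}\ge\rho+\sum_{b\ne a}\Big|\frac{S_{aa}\bar M_{ab}}{S_{bb}}\Big|\quad\text{for all }a$$

*has a solution with $M=M^0$, and every solution satisfies $M\succeq\rho I$.*

*Proof.* Take $P$ and $S$ from Theorem 2 applied to $M^0$. The aligned left-ends equal $\lambda_{\min}(M^0)\ge\rho$, so $M^0$ is feasible. For any solution, Gershgorin's theorem gives $\bar M\succeq\rho I$. Then $M\succeq\rho I$ because $P^\top P=I$. ∎

If the iterates are confined to a fixed sign pattern with packing number at most $t$, the same order works in every iteration. On such a pattern, $M\succeq\rho I$ is also *equivalent* to $M-\rho I\in\mathcal F_{d(t)}$. This is a system of at most $K^{d(t)}$ PSD blocks of order at most $d(t)$.

### 6.2 Graphs with Many Disjoint Odd Cycles

The packing number only needs to be small piece by piece. The decompositions below are modeled on those of [11].

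**Corollary 2.** *Suppose $\mathcal G$ has a tree decomposition in which each bag $B$ contains a set $D_B$ such that:*

1. *$|B\setminus D_B|\le a$;*
2. *$D_B$ induces a graph with packing number at most $t$;*
3. *$D_B$ shares at most one node with each other bag.*

*Then $M$ admits GDPA of order $\lceil(d(t)+a)/2\rceil$.*

*Proof.* By chordal decomposition [6], $M-\lambda_{\min}I=\sum_BM^B$, where $M^B$ is PSD and supported on the bag $B$. By condition 3, $M^B$ and $M$ have the same off-diagonal entries on $D_B$. Theorem 2 puts the principal submatrix of $M^B$ on $D_B$ in $\mathcal F_{d(t)}$.

Lemma 3 gives $M^B-M^B/D_B\in\mathcal F_{d(t)+a}$. The remainder $M^B/D_B$ is PSD and supported on at most $a$ nodes. Now apply Lemma 1. ∎

## 7 Conclusion

Perfect alignment of Gershgorin discs extends to all signed graphs, with an order controlled by the number of disjoint odd cycles. The worst-case factor width equals $3t+2$ for $t\le1$. In general it lies between $3t+2$ and $O(t\log^2t)$, and closing this gap remains open.

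Our results are existence theorems, and the constants for $t\ge2$ are large. The matrix $P$ can be recovered from a factor-width decomposition as in Lemma 1. We do not know how to compute it as cheaply as the single eigenvector that suffices in the balanced case.

## Appendix: Proof of Lemma 4

We first treat normals in general position. Let $K\ge3$, and suppose any three of $u_1,\dots,u_K$ are linearly independent. For $h\in[0,\infty)^K$, set $h_{-i}=h_i$ and

$$\mathcal P(h)=\{y\in\mathbb R^3:u_\alpha^\top y\le h_\alpha\ \text{for all }\alpha\}.$$

Let $F_\alpha$ be the possibly empty face on which constraint $\alpha$ is tight. Define $e_{\alpha\beta}$ as in the lemma, and note that $e_{\alpha\beta}=e_{\beta\alpha}=e_{-\alpha,-\beta}$.

On the line where $\alpha$ and $\beta$ are tight, the constraints $-\alpha$ and $-\beta$ hold automatically. Every other constraint bounds the line parameter from above or below by a linear function of $h$. So $e_{\alpha\beta}$ is continuous and piecewise linear. It is linear near a given $h>0$ unless some point of $F_\alpha\cap F_\beta$ has at least four tight constraints.

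For generic $h$, each non-empty $F_i$ is a polygon. Its sides close up, so $\sum_\beta e_{i\beta}\,u_i\times u_\beta=0$. By continuity this holds for all $h$. Thus (2) defines a unique symmetric matrix $W(h)$, continuous and piecewise linear in $h$. We prove $W(h)\in\mathcal F_4$ by induction on $K$.

**Boundary cases.** If $h_i=0$, then $\mathcal P(h)$ lies in the plane $u_i^\perp$ and $F_i=F_{-i}$. We get $e_{ij}=e_{i,-j}$, and $e_{\alpha\beta}=0$ for $\alpha,\beta\ne\pm i$. So $W(h)=0$.

If $F_i=\emptyset$, then $K\ge4$ and the constraints $\pm i$ are redundant. In this case $W(h)$ is the matrix of the smaller system padded with zeros, and it lies in $\mathcal F_4$ by induction.

**A generic segment.** Let $J$ consist of four signed indices with distinct absolute values. Their normals satisfy a relation $\sum_{\alpha\in J}\xi_\alpha u_\alpha=0$, unique up to scale, with all $\xi_\alpha\ne0$. Call the hyperplane $\sum_{\alpha\in J}\xi_\alpha h_\alpha=0$ a *wall*. A wall determines $J$ up to a global sign. If $h>0$ and four constraints are tight at one point of $\mathcal P(h)$, then $h$ lies on their wall.

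Since $\mathcal F_4$ is closed, we may assume that $h>0$ lies on no wall and that all faces are non-empty. Choose a generic line $h(\tau)$ through $h$ on which $\sum_ih_i$ is constant. It crosses walls transversally and one at a time.

The parameters for which $h(\tau)\ge0$ and all faces are non-empty form a compact interval $[\tau_0,\tau_1]$. Indeed, each condition describes a projection of a polyhedron, and the constant sum gives boundedness. Each endpoint either has some $h_i=0$ or is a limit of parameters with an empty face. Hence $W(\tau_0),W(\tau_1)\in\mathcal F_4$. We may assume $\tau_0<\tau_1$.

**Crossing a wall.** Let $\tau^*$ be an interior breakpoint of $W$. A quadruple $J$, unique up to sign, is tight at some point of $\mathcal P(h(\tau^*))$. Replacing $u_i$ by $-u_i$ only conjugates $W$ by a diagonal $\pm1$ matrix, so we may take $J=\{1,2,3,4\}$.

On the polytope, the slacks $z_i=h_i-u_i^\top y$ are non-negative and satisfy

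$$\sum_{i=1}^4\xi_iz_i=\sum_{i=1}^4\xi_ih_i(\tau).$$

The right side changes sign at $\tau^*$. Each $F_i$ is non-empty on both sides of $\tau^*$, so any three of the $\xi_i$ include both signs. After renumbering, $\xi_1,\xi_2>0>\xi_3,\xi_4$.

At $\tau^*$, the equations $z_1=z_2=0$ force $z_3=z_4=0$, so $e_{12}(\tau^*)=0$. Since $e_{12}\ge0$, its slope jumps by a non-negative amount. The function $e_{1,-2}$ is affine near $\tau^*$, because $\{1,-2\}$ is contained in neither $J$ nor $-J$. So the jump $\Omega$ of $dW/d\tau$ has $\Omega_{12}\le0$.

The matrix $\Omega$ is symmetric, is supported on $J\times J$, and satisfies $\sum_j\Omega_{ij}u_j=0$. Each of its rows is therefore a multiple of $\xi^\top$. It follows that $\Omega=-c\,\xi\xi^\top$ with $c\ge0$, and so $-\Omega\in\mathcal F_4$.

A continuous piecewise linear function is determined by its end values and slope jumps:

$$W(\tau)=\frac{(\tau_1-\tau)W(\tau_0)+(\tau-\tau_0)W(\tau_1)}{\tau_1-\tau_0}+\sum_{\tau^*}\frac{(\min\{\tau,\tau^*\}-\tau_0)(\tau_1-\max\{\tau,\tau^*\})}{\tau_1-\tau_0}\,\big(-\Omega(\tau^*)\big).$$

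Every term lies in $\mathcal F_4$, which completes the induction.

**Arbitrary normals.** Center the polytope of the lemma at the origin. Perturb the $u_i$ into general position, keeping $h$ fixed. The length of each $F_\alpha\cap F_\beta$ is upper semicontinuous by compactness. When that length is positive, the intersection is an edge. All other constraints are strict on its relative interior, which gives lower semicontinuity.

Thus every $e_{\alpha\beta}$ converges to its original value as the perturbation vanishes. By (2), the perturbed matrices converge to $W$. Since $\mathcal F_4$ is closed, $W\in\mathcal F_4$. ∎

## References

[1] C. Yang, G. Cheung, and W. Hu, "Signed graph metric learning via Gershgorin disc perfect alignment," arXiv:2006.08816.

[2] C. Dinesh, G. Cheung, and I. V. Bajić, "Point cloud sampling via graph balancing and Gershgorin disc alignment," arXiv:2103.06153.

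[3] C. Yang, G. Cheung, et al., "Projection-free graph-based classifier learning using Gershgorin disc perfect alignment," arXiv:2106.01642.

[4] E. G. Boman, D. Chen, O. Parekh, and S. Toledo, "On factor width and symmetric H-matrices," *Linear Algebra Appl.*, vol. 405, 2005.

[5] A. A. Ahmadi and G. Hall, "Sum of squares basis pursuit with linear and second order cone programming," *Contemp. Math.*, vol. 685, 2017.

[6] J. Agler, J. W. Helton, S. McCullough, and L. Rodman, "Positive semidefinite matrices with a given sparsity pattern," *Linear Algebra Appl.*, vol. 107, 1988.

[7] N. Johnston, S. Moein, and S. Plosker, "The factor width rank of a matrix," arXiv:2405.11556.

[8] S. Tanigawa, "The signed positive semidefinite matrix completion problem for odd-$K_4$ minor free signed graphs," arXiv:1603.08370.

[9] B. Reed, "Mangoes and blueberries," *Combinatorica*, vol. 19, 1999.

[10] S. Fiorini, G. Joret, S. Weltge, and Y. Yuditsky, "Integer programs with bounded subdeterminants and two nonzeros per row," in *FOCS*, 2021.

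[11] M. Choi, M. Gorsky, G. Kim, C. McFarland, and S. Wiederrecht, "Odd-Cycle-Packing-treewidth: On the Maximum Independent Set problem in odd-minor-free graph classes," arXiv:2511.10019.

[12] B. Barak, P. Raghavendra, and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," in *FOCS*, 2011.

[13] V. Guruswami and A. K. Sinop, "Lasserre hierarchy, higher eigenvalues, and approximation schemes for graph partitioning and quadratic integer programming with PSD objectives," in *FOCS*, 2011.

[14] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, "Matrix approximation and projective clustering via volume sampling," *Theory Comput.*, vol. 2, 2006.

[15] G. Blekherman, S. S. Dey, K. Shu, and S. Sun, "Hyperbolic relaxation of $k$-locally positive semidefinite matrices," arXiv:2012.04031.

[16] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, 2002.

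[17] B. Simon, "Semiclassical analysis of low lying eigenvalues, I," *Ann. Inst. H. Poincaré A*, vol. 38, 1983.

[18] P. McMullen, "On simple polytopes," *Invent. Math.*, vol. 113, 1993.

[19] D. Slilaty, "Projective-planar signed graphs and tangled signed graphs," *J. Combin. Theory Ser. B*, vol. 97, 2007. Restated as Theorem 1.2 in R. Chen and I. Pivotto, arXiv:1403.1919.

[20] H. van der Holst, "A short proof of the planarity characterization of Colin de Verdière," *J. Combin. Theory Ser. B*, vol. 65, 1995.

[21] L. Lovász and A. Schrijver, "On the null space of a Colin de Verdière matrix," *Ann. Inst. Fourier*, vol. 49, 1999.

[22] L. Lovász, "Steinitz representations of polyhedra and the Colin de Verdière number," *J. Combin. Theory Ser. B*, vol. 82, 2001.

[23] I. Izmestiev, "The Colin de Verdière number and graphs of polytopes," arXiv:0704.0349.

[24] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, vol. 17, 1965.

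[25] D. Cartwright and F. Harary, "Structural balance: A generalization of Heider's theory," *Psychol. Rev.*, vol. 63, 1956.
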